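\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\avg}{avg}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Problem}

\begin{document}
\title{Continuous Activity Maximization with a Worst-Case Guarantee and without Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continuous activity maximization (CAM), $K$ units of budget are divided among $d$ marketing actions so as to maximize the expected strength of the edges whose endpoints both become active. The objective is neither submodular nor supermodular. Its known approximation ratio, obtained from the sandwich framework, depends on the data and can be arbitrarily bad. We give an $O(\min\{K,d^{1/4+\varepsilon}\})$-approximation for every network and every fixed $\varepsilon>0$. The strategy functions may be any monotone submodular functions on the lattice, given by value oracles, so diminishing returns are not required. For $K=d^a$ with $a\le1/2$, the exponent improves to $a(1-a)+\varepsilon$. Under the Dense versus Random conjecture, our exponent is optimal for every polynomial budget. We first bound the sampled objective, within a factor of two, by a sum of products of submodular functions. We then extend the log-density method from graphs to such sums.
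\end{abstract}

\begin{IEEEkeywords}
Activity Maximization, Social Networks, Lattice, Products of Submodular Functions, Log-Density, Approximation Algorithm
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{campaign} on an online social platform reaches most of its audience through other users. Influence maximization \cite{kempe} asks which users to seed so that this audience is large. Often the aim is instead to start conversations, and a conversation needs two informed users. Wang et al.\ \cite{wang} modeled this as activity maximization, where an edge yields a benefit once both endpoints are active. Guo, Chen and Wu \cite{guo} extended it to continuous activity maximization (CAM). There, a marketing strategy $\vec x$ divides a budget $k$ among $d$ actions in steps of size $t$, and user $u$ becomes a seed with probability $h_u(\vec x)$.

The main theorem of \cite{guo}, Theorem 14, assumes that every $h_u$ is monotone and DR-submodular. It encloses the objective $f_c$ between DR-submodular bounds $\underline{f_c}$ and $\overline{f_c}$, and finds a strategy of value at least
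\begin{equation}\label{eq:sand}
\max\left\{\frac{f_c(\vec x_U)}{\overline{f_c}(\vec x_U)},\frac{\underline{f_c}(\vec x_L^*)}{\OPT}\right\}\frac{1-\gamma}{1+\gamma}\Big(1-\frac1e-\varepsilon\Big)\OPT .
\end{equation}
Here $\vec x_U$ approximately maximizes $\overline{f_c}$, $\vec x_L^*$ maximizes $\underline{f_c}$, and $\gamma$ is an estimation error. The coefficient in \eqref{eq:sand} can be arbitrarily small, even with four actions and two units of budget.

We prove a guarantee that does not depend on the data. Let $K=\lfloor k/t\rfloor$ and
\begin{equation}\label{eq:R}
R(d,K)=d^{\,a(1-a)},\quad a=\min\{\log_dK,\,1/2\},
\end{equation}
so that $R(d,K)\le d^{1/4}$. Our contributions are these:
\begin{enumerate}
\item We approximate CAM within a factor
\[O\big(\min\{K,\ R(d,K)^{1+\varepsilon}\log^4d\}\big)\]
under the IC-model and the LT-model (Theorem~\ref{thm:main}). To our knowledge, no data-independent ratio was known, even for the discrete problem of \cite{wang}. Where \eqref{eq:sand} applies, it can be kept as well.
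\item We need only lattice submodularity of the $h_u$. This admits threshold and S-shaped responses to a discount.
\item We show that, under the Dense versus Random conjecture, the exponent in \eqref{eq:R} is optimal for every polynomial budget (Theorem~\ref{thm:hard}).
\item Our main tool is an algorithm for maximizing $\sum_ja_j(A)b_j(B)$ under two cardinality constraints, where the factors are monotone submodular functions given by oracles (Theorem~\ref{thm:set}).
\end{enumerate}

\textbf{Organization:} Sec.~II reviews earlier work and Sec.~III states the problem. Sec.~IV treats hardness and modularity. Sec.~V constructs the bounds, Sec.~VI gives the algorithms and the main theorem, and Sec.~VII concludes.

\section{Related Work}
Kempe et al.\ \cite{kempe} analyzed greedy influence maximization, for seed sets and for general marketing strategies. Borgs et al.\ \cite{borgs} introduced reverse influence sampling, and Tang et al.\ \cite{tang} developed it into IMM. Lu et al.\ \cite{lu} proposed the sandwich framework for non-submodular objectives. Wang et al.\ \cite{wang} applied it to activity maximization and introduced the sampling of pairs of reverse reachable sets. They also observed that the problem contains densest $k$-subgraph (D$k$S). Guo et al.\ \cite{guo} carried the bounds and the sampling over to the lattice, and we use their estimator. On the lattice, Soma et al.\ \cite{soma14} studied submodular maximization under a budget, and Soma and Yoshida \cite{soma15} studied the stronger DR property.

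For D$k$S on $n$ vertices, Feige et al.\ \cite{fkp} obtained a ratio slightly below $n^{1/3}$, and Bhaskara et al.\ \cite{bccfv} obtained $O(n^{1/4+\varepsilon})$ by the log-density method. Chlamt\'a\v{c} et al.\ \cite{cdk,cdm} developed that method further and stated the conjecture under which it is optimal. Taylor \cite{taylor} handled vertex costs by grouping them into scales, with ratio $O(n^{2/5+\varepsilon})$. A single product of two monotone submodular functions has a constant-factor approximation \cite{sy}, but a sum of products contains D$k$S.

These graph algorithms do not apply directly to CAM. Its benefit is not additive over pairs of actions, since many pairs may activate the same edge. In general, a product $a(A)b(B)$ does not even extend to a monotone submodular function on sets of pairs \cite{berczi}. We take the backbone and hair steps from \cite{bccfv}, the accumulation of small dense pieces from \cite{fkp,bccfv}, and the grouping into scales from \cite{taylor}. What is new is a way to perform these steps with no underlying graph (Lemmas \ref{lem:peel}, \ref{lem:lin} and \ref{lem:search}).

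\section{Problem Formulation}
\subsection{Influence Model and Realization}
The network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and edge parameters $p_{uv}\in[0,1]$. A realization is a random set of live edges. In the IC-model, each edge $(u,v)$ is live independently with probability $p_{uv}$. In the LT-model, $\sum_up_{uv}\le1$, and each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $p_{uv}$. A node is active if a seed reaches it along live edges \cite{kempe}.

\subsection{Problem Definition}
Each edge has a strength $A_{uv}\ge0$, and $T=\sum_{(u,v)\in E}A_{uv}$. We measure investments in units of $t$. A strategy is then a vector $\vec x\in\mathbb Z_+^d$, and it is feasible if $|\vec x|=\sum_ix_i\le K$. Node $u$ is a seed with probability $h_u(\vec x)$, independently of the other nodes and of the realization.

\begin{pro}[CAM \cite{guo}]
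Find a feasible $\vec x$ maximizing
\[f_c(\vec x)=\sum_{(u,v)\in E}A_{uv}\Pr[u\text{ and }v\text{ are active}].\]
\end{pro}

We write $\OPT$ for the maximum and assume $d\ge2$, $K\ge1$ and $\OPT>0$. Throughout, $L=1+\lceil\log_2d\rceil\ge2$. Arithmetic operations and oracle calls take unit time.

\begin{defn}
A function $g$ on $\mathbb Z_+^d$ is \emph{submodular} if $g(\vec x)+g(\vec y)\ge g(\vec x\vee\vec y)+g(\vec x\wedge\vec y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A function on vectors or on sets is \emph{polymatroidal} if it is monotone, submodular, and zero at $\vec 0$ or $\emptyset$.
\end{defn}

\begin{rem}
We assume only that each $h_u:\mathbb Z_+^d\to[0,1]$ is monotone and submodular. Every DR-submodular function is submodular \cite{soma15}. So is every function of a single coordinate, whatever its shape.
\end{rem}

A polymatroidal function is subadditive: $g(\vec x\vee\vec y)\le g(\vec x)+g(\vec y)$. For set functions we write $g(A\mid X)=g(A\cup X)-g(X)$. If $g$ is polymatroidal, this quantity is polymatroidal in $A$, nonincreasing in $X$, and lies between $g(A)-g(X)$ and $g(A)$. We use two known algorithms.

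\begin{lem}[\cite{nwf,soma14}]\label{lem:known}
(i) For a polymatroidal set function $g$, the set $B$ built by $r$ greedy steps is a $(1-1/e)$-approximate maximizer among sets of size at most $r$. Since greedy gains do not increase, $g(v\mid B)\le g(B)/r$ for all $v$.

(ii) A nonnegative monotone submodular function on $\mathbb Z_+^d$ can be maximized within $1-1/e$, subject to $|\vec x|\le K$, in time polynomial in $d$ and $K$.
\end{lem}

\section{Properties of CAM}
\subsection{Hardness}
We use the Dense versus Random conjecture \cite{cdk}, \cite[Conjecture 1.4]{cdm}, for randomized algorithms. Fix $0<\beta<\sigma<1$, and let $r\le\sqrt n$ be polynomially large with $r^\beta\gg rn^{\sigma-1}$. The conjecture says that no polynomial-time algorithm distinguishes, with high probability, $G(n,n^{\sigma-1})$ from graphs having an $r$-vertex subgraph of average degree at least $r^\beta$. The next proof adapts the reduction of \cite{wang} to all budgets.

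\begin{thm}\label{thm:hard}
Assume the conjecture and fix $s,\eta>0$. In neither model can CAM with $K=\lfloor d^s\rfloor$ be approximated within $R(d,K)d^{-\eta}$ in polynomial time. This holds even if $d=n$, all $h_u$ are DR-submodular, and $T/\OPT\le m$.
\end{thm}
\begin{proof}
We may assume that $\eta<1/2$. Let $a=\min\{s,1/2\}$, $r=\lfloor n^a\rfloor\ge2$ and $q=\lfloor K/r\rfloor$. Given a graph with $n$ vertices and $m\ge1$ edges, orient it arbitrarily and set $A_{uv}=1$, $p_{uv}=1/(2m^2)$ and $h_u(\vec x)=\min\{1,x_u/q\}$. Put $D(\vec x)=\sum_{(u,v)\in E}h_u(\vec x)h_v(\vec x)$. A live edge exists with probability at most $1/(2m)$, so $D\le f_c\le D+1/2$.

Let $D^*$ be the largest number of edges spanned by $r$ vertices. Investing $q$ in each of them gives $\OPT\ge D^*\ge1$. Conversely, a feasible $\vec x$ has $\sum_uh_u(\vec x)\le K/q\le2r$. Take two batches of $\lfloor r/2\rfloor\ge r/3$ independent draws, where a draw gives $u$ with probability $h_u(\vec x)/(2r)$ and gives nothing with the remaining probability. A batch contains $u$ with probability at least $1-e^{-h_u(\vec x)/6}\ge h_u(\vec x)/7$. Hence $D(\vec x)\le49D^*$.

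In $G(n,n^{-a})$, a fixed $r$-set spans at most $r/2$ edges in expectation. By the Chernoff bound it spans more than $2r\log_2n$ with probability at most $n^{-2r}$. So, with high probability, $D(\vec x)=O(r\log n)$ for all feasible $\vec x$. In the dense case with $\sigma=1-a$ and $\beta=\sigma-\eta$, we have $\OPT\ge r^{1+\beta}/2$. The assumed algorithm then returns $\vec x$ with $D(\vec x)=\Omega(rn^{\eta/2})$. Computing $D(\vec x)$ distinguishes the two cases.
\end{proof}

With $r=K$ and $q=1$, the construction preserves D$k$S ratios up to a constant. Thus the Strongish Planted Clique Hypothesis, which excludes a ratio $o(k)$ for D$k$S \cite{mrs}, excludes a ratio $o(K)$ for CAM.

\subsection{Modularity of Objective Functions}
For $N\subseteq V$, let $\mathcal H_N(\vec x)=1-\prod_{u\in N}(1-h_u(\vec x))$ be the probability that $N$ contains a seed.

\begin{lem}\label{lem:H}
$\mathcal H_N$ is monotone and submodular.
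\end{lem}
\begin{proof}
It suffices to show that the class of nonnegative, nonincreasing, supermodular functions is closed under products. Only supermodularity needs proof. For two such functions $g_1,g_2$, write $g_i(\vec x\vee\vec y)=z_i$, $g_i(\vec x)=z_i+s_i$ and $g_i(\vec y)=z_i+r_i$, with $z_i,s_i,r_i\ge0$. Then $g_i(\vec x\wedge\vec y)\ge z_i+s_i+r_i$. For $g=g_1g_2$, expanding gives
\[g(\vec x\vee\vec y)+g(\vec x\wedge\vec y)-g(\vec x)-g(\vec y)\ge s_1r_2+s_2r_1\ge0.\qedhere\]
\end{proof}

\section{Upper and Lower Bound}
\subsection{Bounds Definition}
In \cite{guo}, $\underline{f_c}$ counts an edge only if one seed reaches both endpoints, and $\overline{f_c}$ counts half its strength for each active endpoint. We first explain why other bounds are needed.

\begin{rem}\label{rem:bad}
Let $d=4$, $K=2$ and $h_{v_i}(\vec x)=\min\{1,x_i\}$. Give $(v_1,v_2)$ strength $1$ and probability $0$. Give each of $v_3,v_4$ two edges to new nodes that are never seeds, one with strength $2$ and probability $0$, and one with strength $\eta>0$ and probability $1$. On binary vectors,
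\begin{align*}
\underline{f_c}&=\eta(x_3+x_4),\qquad f_c=x_1x_2+\eta(x_3+x_4),\\
\overline{f_c}&=(x_1+x_2)/2+(1+\eta)(x_3+x_4).
\end{align*}
With exact values, all three greedy runs of the sandwich algorithm return $(0,0,1,1)$. Its value is $2\eta$, while $\OPT\ge1$.
\end{rem}

An RE-sample \cite{wang,guo} chooses an edge $(u,v)$ with probability $A_{uv}/T$ and a realization. It records the sets $N_1$ and $N_2$ of nodes that reach $u$ and $v$. Write $\mathcal H_0,\mathcal H_1,\mathcal H_2$ for the functions $\mathcal H_N$ of the disjoint sets $N_1\cap N_2$, $N_1\setminus N_2$ and $N_2\setminus N_1$. Both endpoints are active exactly when the first set contains a seed or both of the others do. Summing over $\theta$ independent samples therefore gives the unbiased estimator of \cite{guo},
\begin{equation}\label{eq:est}
\hat f_c=\frac T\theta\sum\big(\mathcal H_0+(1-\mathcal H_0)\mathcal H_1\mathcal H_2\big).
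\end{equation}
Our upper bound is
\[F=\frac T\theta\sum\big(\mathcal H_0+\mathcal H_1\mathcal H_2\big),\]
and our lower bound is $F/2$.

\subsection{Properties of the Bounds}
\begin{lem}\label{lem:F}
We have $F/2\le\hat f_c\le F$. Moreover, $F(\vec x)=F_0(\vec x)+\Phi(\vec x,\vec x)$, where $F_0$ is nonnegative, monotone and submodular, and
\[\Phi(\vec x,\vec y)=\sum_{j=1}^{2\theta}a_j(\vec x)b_j(\vec y)=\Phi(\vec y,\vec x)\]
with polymatroidal factors $a_j,b_j$.
\end{lem}
\begin{proof}
A summand of \eqref{eq:est} is at least $\max\{\mathcal H_0,\mathcal H_1\mathcal H_2\}$ and at most $\mathcal H_0+\mathcal H_1\mathcal H_2$. This gives the first claim. By Lemma~\ref{lem:H}, $a=\mathcal H_1-\mathcal H_1(\vec0)$ and $b=\mathcal H_2-\mathcal H_2(\vec0)$ are polymatroidal. Let the sample contribute $\frac{T}{2\theta}(a(\vec x)b(\vec y)+b(\vec x)a(\vec y))$ to $\Phi$. The rest of its contribution to $F$ is a nonnegative combination of $\mathcal H_0$, $a$, $b$ and $1$, which we put in $F_0$.
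\end{proof}

We now pass from vectors to sets, at a loss that does not depend on the granularity. Let $P=L-1$. For $1\le p\le P$ put
\[q_p=\lfloor K/2^{p+1}\rfloor,\qquad r_p=\min\{d,2^p\}.\]
Call $p$ a \emph{scale} if $q_p\ge1$. Note that $q_pr_p\le K/2$. Let $\Lambda$ be the maximum of $\Phi(q_p\vec1_A,q_{p'}\vec1_B)$ over scales $p,p'$ and sets $A,B\subseteq[d]$ with $|A|\le r_p$ and $|B|\le r_{p'}$. Put $\Lambda=0$ if there is no scale.

\begin{lem}\label{lem:scale}
For feasible $\vec x$, let $\Gamma(\vec x)=\max_i\Phi(x_i\vec e_i,\vec x)$. Then
\[\Phi(\vec x,\vec x)\le\min\{K\,\Gamma(\vec x),\ 6\Gamma(\vec x)+16L^2\Lambda\}.\]
\end{lem}
\begin{proof}
$\Phi$ is monotone and subadditive in each argument. Since $\vec x$ has at most $K$ nonzero coordinates, the first bound follows.

At most three coordinates exceed $K/4$. Setting them to zero gives $\vec y$ with $\Phi(\vec x,\vec x)\le6\Gamma(\vec x)+\Phi(\vec y,\vec y)$. Assign each nonzero $y_i$ to the largest $p\le P$ with $y_i\le K/2^{p+1}$. Then $1\le y_i\le q_p$, so $p$ is a scale. For $p<P$, the assigned coordinates exceed $K/2^{p+2}$, so there are at most $4r_p$ of them. For $p=P$ there are at most $d=r_P$. Hence $\vec y$ is dominated by the join of at most $4P$ vectors $q_p\vec1_A$ with $|A|\le r_p$, and $\Phi(\vec y,\vec y)\le16P^2\Lambda$.
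\end{proof}

\section{Algorithms}
The first three subsections solve the following set problem. We are given disjoint sets $U_1,U_2$ of size $d$, called sides, integers $1\le k_1,k_2\le d$, and
\[\Phi(A,B)=\sum_{j=1}^Ja_j(A)b_j(B),\qquad A\subseteq U_1,\ B\subseteq U_2,\]
with an oracle for each polymatroidal factor. An element $u\in U_i$ has cost $c(u)=1/k_i$, and costs add over sets. A set is \emph{small} if it lies in one side and has cost at most $1$. We maximize $\Phi$ over pairs of small sets.

Every definition and statement below also applies with the sides exchanged. Fix $\varepsilon\in(0,1]$ and put
\begin{gather*}
\kappa=\min\{k_1,k_2\},\qquad\alpha=\log_d\kappa,\\
R_0=\kappa^{1-\alpha}=(d/\kappa)^\alpha=d^{\alpha(1-\alpha)},\qquad\rho=16L^2R_0^{1+\varepsilon}.
\end{gather*}
For a matrix $w$, let $w(A,B)$ be the sum of its entries in $A\times B$. We will twice use that, for numbers $0\le a'\le a$ and $0\le b'\le b$,
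\begin{equation}\label{eq:loss}
a'b'\ge ab-(a-a')b-a(b-b').
\end{equation}

\subsection{Peeling and Linearization}
\begin{defn}
A \emph{piece} is a pair $(A,B)$ of small sets, not both empty, with $\Phi(A,B)\ge(c(A)+c(B))/3$. A small set $S\subseteq U_1$ is \emph{sparse} if
\[\Phi(A,B)\le L\,(c(A)+c(B))\quad\text{for all }A\subseteq S,\ B\subseteq U_2.\]
\end{defn}

The first procedure replaces degree peeling for dense subgraphs \cite{charikar}. Its sets need not retain any element of a dense pair, so we track how much of each factor's value they retain.

\begin{lem}\label{lem:peel}
Given a small set $S$, a polynomial-time procedure $\mathrm{Peel}(S)$ either returns a piece or correctly declares $S$ sparse.
\end{lem}
\begin{proof}
Let $S_0=S\subseteq U_1$. Given $S_i\ne\emptyset$, fix it as one argument of $\Phi$ and build the other argument $S_{i+1}$ from $\emptyset$ as follows. While $c(S_{i+1})<1$ and some element $v$ has marginal gain at least $c(v)$, add it. The resulting pair of small sets has value at least $c(S_{i+1})$. If $c(S_{i+1})\ge c(S_i)/2$, the pair is a piece and we return it. Otherwise $c(S_{i+1})<1/2$, so every remaining gain is below $c(v)$, and we continue. Costs halve, and a nonempty set costs at least $1/d$. So if no piece is returned, then $S_r=\emptyset$ for some $r\le L$.

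In that case fix $A\subseteq S$ and $B\subseteq U_2$, and consider only the $j$ with $a_j(A)b_j(B)>0$. Define
\[\pi_{ij}=\begin{cases}\min\{1,a_j(S_i)/a_j(A)\},&i\text{ even},\\ \min\{1,b_j(S_i)/b_j(B)\},&i\text{ odd},\end{cases}\]
and $Q_i=\sum_ja_j(A)b_j(B)\pi_{ij}$. Then $Q_0=\Phi(A,B)$ and $Q_r=0$. For even $i$ we have $a_j(A)\pi_{ij}\le a_j(S_i)$ and
\[b_j(B)(1-\pi_{i+1,j})\le b_j(B\mid S_{i+1})\le\sum_{v\in B}b_j(v\mid S_{i+1}).\]
Since $\pi_{ij}-\pi_{i+1,j}\le\pi_{ij}(1-\pi_{i+1,j})$, it follows that
\[Q_i-Q_{i+1}\le\sum_{v\in B}\sum_ja_j(S_i)b_j(v\mid S_{i+1})\le c(B).\]
For odd $i$, the same argument gives $Q_i-Q_{i+1}\le c(A)$. Summing over $i<r$ shows that $S$ is sparse.
\end{proof}

The second procedure computes a weighted graph $W$ of low degree. A heavy subgraph of $W$ need not be valuable for $\Phi$. However, every valuable pair supports a heavy subgraph $w\le W$ that does bound $\Phi$ from below.

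\begin{lem}\label{lem:lin}
Let $S_i\subseteq U_i$ and $c(S_i)\ge1$ for $i=1,2$. A randomized procedure $\mathrm{Lin}(S_1,S_2)$ returns either a piece or a nonnegative matrix $W$ on $S_1\times S_2$ with these properties.
\begin{enumerate}
\item[(a)] $W(S_1,v)\le4Lc(S_1)c(v)$ and $W(u,S_2)\le4Lc(S_2)c(u)$ for all $u\in S_1$ and $v\in S_2$.
\item[(b)] For all small $A\subseteq S_1$ and $B\subseteq S_2$, there is a matrix $0\le w\le W$ on $A\times B$ such that
\[w(A,B)\ge\Phi(A,B)-8L\]
and $w(A',B')\le\Phi(A',B')$ for all $A'\subseteq A$, $B'\subseteq B$.
\end{enumerate}
The procedure repeats a polynomial-time trial until it succeeds, and each trial succeeds with probability at least $1/2$.
\end{lem}
\begin{proof}
\emph{Sampling.} Let $X$ be the set formed by $k_1$ independent uniform draws from $S_1$. By submodularity, the expected gain of each draw is at least $|S_1|^{-1}\sum_{u\in S_1}\mathbb E\,a_j(u\mid X)$. Thus $\sum_{u\in S_1}\mathbb E\,a_j(u\mid X)\le c(S_1)\mathbb E\,a_j(X)$. Put $M_j=\max_{u\in S_1}a_j(u)$. The variable
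\[2c(S_1)a_j(X)-\sum_{u\in S_1}a_j(u\mid X)\]
lies in $[-dM_j,2dM_j]$ and has mean at least $c(S_1)\mathbb E\,a_j(X)\ge M_j/d$. Draw $s=\lceil5d^4\ln(4J)\rceil$ independent copies of $X$, and write $\avg_X$ for the average over them. By Hoeffding's inequality,
\begin{equation}\label{eq:rep}
\sum_{u\in S_1}\avg_Xa_j(u\mid X)\le2c(S_1)\avg_Xa_j(X)
\end{equation}
fails with probability at most $e^{-2s/(9d^4)}\le1/(4J)$. (It is trivial if $M_j=0$.) Draw sets $Y\subseteq S_2$ for the $b_j$ in the same way. The trial succeeds if all $2J$ inequalities hold, which we check.

\emph{Construction.} Build $B_0$ by $k_2$ greedy steps for $\avg_X\Phi(X,\cdot)$, and $A_0$ by $k_1$ greedy steps for $\avg_Y\Phi(\cdot,Y)$. Run Peel on $A_0$, $B_0$ and every sampled set, and return any piece found. Otherwise all these sets are sparse. Define the polymatroidal functions
\begin{align*}
a_j'(A)&=\avg_Xa_j(A\mid X\cup A_0),\\
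b_j'(B)&=\avg_Yb_j(B\mid Y\cup B_0),
\end{align*}
and return $W_{uv}=\sum_ja_j'(u)b_j'(v)$.

\emph{Property (a).} By \eqref{eq:rep}, Lemma~\ref{lem:known}(i) and sparsity, in this order,
\begin{align*}
W(S_1,v)&\le2c(S_1)\sum_j\big(\avg_Xa_j(X)\big)\,b_j(v\mid B_0)\\
&\le2c(S_1)c(v)\avg_X\Phi(X,B_0)\\
&\le4Lc(S_1)c(v).
\end{align*}
The other bound is symmetric.

\emph{Property (b).} We use the marginal vectors of Edmonds \cite{edmonds}. Order $A$, and let $\xi_{ju}$ be the marginal value of $u$ for $a_j'$, given its predecessors in $A$. Then $0\le\xi_{ju}\le a'_j(u)$, and $\sum_{u\in A'}\xi_{ju}\le a_j'(A')\le a_j(A')$ for $A'\subseteq A$. The sum over all of $A$ equals $a'_j(A)$. Define $\zeta_{jv}$ from $b_j'$ and $B$ likewise, and put $w_{uv}=\sum_j\xi_{ju}\zeta_{jv}$. Both upper bounds on $w$ follow.

Finally, $a_j(A)-a_j'(A)\le\avg_Xa_j(X)+a_j(A_0)$, and similarly for $b_j$. By \eqref{eq:loss}, $\Phi(A,B)-w(A,B)$ is at most
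\[\avg_X\Phi(X,B)+\Phi(A_0,B)+\avg_Y\Phi(A,Y)+\Phi(A,B_0).\]
Each of these four terms is at most $2L$ by sparsity.
\end{proof}

\subsection{Searching for a Piece}
A \emph{level set} of a nonnegative vector $\vec z$ is a nonempty set $\{v:z_v\ge\tau\}$ with $\tau>0$. Algorithm~\ref{alg:search} explores a forest of such sets. A node has at most $d^2$ children, so the forest has $d^{O(1/\varepsilon)}$ nodes.

\begin{algorithm}[!t]
\caption{\textbf{Search} $(\Phi,k_1,k_2,\varepsilon)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Whenever a call below finds a piece, return that piece.
\STATE Run Peel on every singleton; $W^0\leftarrow\mathrm{Lin}(U_1,U_2)$.
\STATE Make every singleton a root, at depth $0$.
\FOR{each node $S$ of depth less than $\lceil1/\varepsilon\rceil$ (written for $S\subseteq U_1$; otherwise exchange the sides)}
\IF{$c(S)\le1$}
\STATE \emph{Backbone step:} run $\mathrm{Peel}(S)$. The children of $S$ are the level sets of $(W^0(S,v))_{v\in U_2}$.
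\ELSE
\STATE \emph{Hair step:} $W\leftarrow\mathrm{Lin}(S,U_2)$. The children of $S$ are the level sets of the columns $(W_{uv})_{u\in S}$, $v\in U_2$.
\ENDIF
\ENDFOR
\RETURN failure
\end{algorithmic}
\end{algorithm}

The analysis needs two simple facts. The first says that weight leaving a sparse set cannot concentrate. The second turns weight that is not concentrated into a good level set.

\begin{lem}\label{lem:heavy}
Let $A$ be a subset of a sparse set in $U_1$. Let $\vec y\ge0$ be a vector on $U_2$ with $\sum_{v\in B}y_v\le\Phi(A,B)$ for all $B$. Then the entries with $y_v>2Lc(v)$ sum to at most $2Lc(A)$.
\end{lem}
\begin{proof}
Let $B$ index these entries and let $s$ be their sum. Then $s\le Lc(A)+Lc(B)\le Lc(A)+s/2$.
\end{proof}

\begin{lem}\label{lem:level}
Let $0\le\vec y\le\vec z$ be vectors on $U_i$. Suppose that $\vec y\ne\vec0$ is supported on a set $O$, and that $y_v\le\mu/k_i$ for all $v$. Then some level set $S'$ of $\vec z$ satisfies
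\[\frac{c(S'\cap O)}{c(S')^\alpha}\ge\frac{|\vec y|}{L\,\mu^{1-\alpha}|\vec z|^\alpha}.\]
\end{lem}
\begin{proof}
Since $\sum_{r\le d}1/r\le L$, there is an $r$ for which the $r$th largest entry $\tau$ of $\vec y$ has $r\tau\ge|\vec y|/L$. Let $S'=\{v:z_v\ge\tau\}$. Then $c(S'\cap O)\ge|\vec y|/(Lk_i\tau)$ and $c(S')\le|\vec z|/(k_i\tau)$. The claim follows from $k_i\tau\le\mu$ and $0\le\alpha\le1$.
\end{proof}

\begin{lem}\label{lem:search}
If $\Phi(A^*,B^*)\ge3\rho$ for some small $A^*,B^*$, then Algorithm~\ref{alg:search} returns a piece.
\end{lem}
\begin{proof}
Suppose it does not. Then every set passed to Peel is sparse, and every matrix computed satisfies Lemma~\ref{lem:lin}.

Let $w^0\le W^0$ be given by Lemma~\ref{lem:lin}(b) for $(A^*,B^*)$. Its total weight is at least $3\rho-8L>2\rho$. Repeatedly delete an element $u$ whose remaining row or column has weight below $\rho c(u)$. This removes weight at most $2\rho$. So nonempty small sets $O_1,O_2$ remain, with
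\[w^0(u,O_2)\ge\rho c(u),\qquad w^0(O_1,v)\ge\rho c(v)\]
for all $u\in O_1$ and $v\in O_2$. For nonempty $S\subseteq U_i$ define
\[\psi(S)=c(S\cap O_i)/c(S)^\alpha.\]
Since $c(S\cap O_i)\le\min\{1,c(S)\}$, we have $\psi\le1$. On a side with $k_i=\kappa$, a singleton of $O_i$ is a root with $\psi=1/R_0$.

We claim that every expanded node $S$ with $\psi(S)\ge1/R_0$ has a child $S'$ with
\begin{equation}\label{eq:gain}
\psi(S')\ge\frac{\rho}{8L^2R_0}\,\psi(S)=2R_0^\varepsilon\,\psi(S).
\end{equation}
Applying this $\lceil1/\varepsilon\rceil$ times gives a node with $\psi\ge2$, a contradiction. To prove the claim, assume $S\subseteq U_1$, and put $C=S\cap O_1$ and $\phi=c(C)\in(0,1]$. Then
\begin{equation}\label{eq:core}
\Phi(C,O_2)\ge w^0(C,O_2)\ge\rho\phi.
\end{equation}

\emph{Case 1: $c(S)\le1$.} Here $S$ is sparse. Take the vector with entries $w^0(C,v)$ on $O_2$ and zero elsewhere. Obtain $\vec y$ by zeroing its entries above $2L/k_2$. By Lemma~\ref{lem:heavy} and \eqref{eq:core}, $|\vec y|\ge(\rho-2L)\phi\ge\rho\phi/2$. The vector $z_v=W^0(S,v)$ dominates $\vec y$. By Lemma~\ref{lem:lin}(a),
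\[|\vec z|\le4Lc(U_2)c(S)\le4L(d/\kappa)c(S).\]
Lemma~\ref{lem:level} with $\mu=2L$ gives a child with
\[\psi(S')\ge\frac{\rho\phi}{8L^2(d/\kappa)^\alpha c(S)^\alpha},\]
which is \eqref{eq:gain}.

\emph{Case 2: $c(S)>1$.} Now $\phi\ge\psi(S)\ge1/R_0$, so $\rho\phi\ge16L^2\ge32L$. Let $W$ be the matrix computed at $S$, and let $w\le W$ be given by Lemma~\ref{lem:lin}(b) for $(C,O_2)$. By \eqref{eq:core}, its total weight is at least $\rho\phi-8L$.

Zero all entries of $w$ above $2L/\max\{k_1,k_2\}$. Every singleton is sparse, so we may apply Lemma~\ref{lem:heavy} to each row if $k_2\ge k_1$, and to each column otherwise. The weight removed is at most $2Lc(C)$ or $2Lc(O_2)$, respectively, and hence at most $2L$. Weight at least $\rho\phi-10L\ge\rho\phi/2$ remains. Since $|O_2|\le k_2$, some column $\vec y$ now has $|\vec y|\ge\rho\phi/(2k_2)$.

The same column $\vec z$ of $W$ dominates $\vec y$, and $|\vec z|\le4Lc(S)/k_2$ by Lemma~\ref{lem:lin}(a). Extend both vectors by zeros to $U_1$. The entries of $\vec y$ are at most $\mu/k_1$, where
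\[\mu=2Lk_1/\max\{k_1,k_2\}=2L\kappa/k_2.\]
In Lemma~\ref{lem:level} the powers of $k_2$ cancel, and we get a child with
\[\psi(S')\ge\frac{\rho\phi}{8L^2\kappa^{1-\alpha}c(S)^\alpha}.\]
This is again \eqref{eq:gain}.
\end{proof}

\subsection{Maximizing a Sum of Products}
\begin{thm}\label{thm:set}
There is a randomized algorithm that returns a pair of small sets whose value is within a factor $1536L^2R_0^{1+\varepsilon}$ of the optimum. With probability at least $1-\delta$, its running time is $d^{O(1/\varepsilon)}\mathrm{poly}(J,\log(1/\delta))$.
\end{thm}
\begin{proof}
Let $(A^*,B^*)$ be optimal and let $M=\max_{u,v}\Phi(u,v)$. By subadditivity, $M\le\Phi(A^*,B^*)\le d^2M$, and we may assume $M>0$. We try $O(\log d)$ rescalings of $\Phi$ and return the best candidate recorded, measured in the original scale. One of the rescalings has $4\rho\le\Phi(A^*,B^*)<8\rho$.

For each rescaling, start with $X=Y=\emptyset$ and repeat the following while $c(X)+c(Y)<1$.
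\begin{enumerate}
\item Record $X$ together with the greedy set of size $k_2$ for $\Phi(X,\cdot)$. Do the same for $Y$, with size $k_1$.
\item Run Algorithm~\ref{alg:search} on the residual function
\[\Phi'(A,B)=\sum_ja_j(A\mid X)b_j(B\mid Y).\]
If it fails, abandon this rescaling. If it returns a piece $(A,B)$, add $A$ to $X$ and $B$ to $Y$.
\end{enumerate}
We have $\Phi(X\cup A,Y\cup B)\ge\Phi(X,Y)+\Phi'(A,B)$. So the inequality $\Phi(X,Y)\ge(c(X)+c(Y))/3$ is preserved. A piece has positive residual value, so $X$ grows, and there are at most $d$ iterations.

If the loop ends normally, then $\Phi(X,Y)\ge1/3$ and $c(X),c(Y)\le2$. Split each of $X$ and $Y$ into two small sets and record the four pairs. One has value at least $1/12$.

Suppose instead that the search fails at the correct rescaling. By Lemma~\ref{lem:search} and \eqref{eq:loss},
\[3\rho>\Phi'(A^*,B^*)\ge4\rho-\Phi(X,B^*)-\Phi(A^*,Y).\]
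One of the last two terms exceeds $\rho/2\ge1$, so step 1 recorded a pair of value at least $1-1/e$. In both cases the ratio is at most $96\rho=1536L^2R_0^{1+\varepsilon}$.

There are at most $N=d^{O(1/\varepsilon)}$ calls to Lin. With probability at least $1-\delta$, none needs more than $\lceil\log_2(N/\delta)\rceil$ trials.
\end{proof}

\subsection{The Approximation Guarantee for CAM}
Algorithm~\ref{alg:cam} combines these parts. It enlarges the sample until the value found is large compared with the sampling error.

\begin{algorithm}[!t]
\caption{\textbf{Product-CAM} $(G,K,\varepsilon,\delta)$}\label{alg:cam}
\begin{algorithmic}[1]
\FOR{$\ell=1,2,\dots$}
\STATE Draw $\theta=\lceil4^\ell\ln(2^{\ell+2}(d+1)^K/\delta)\rceil$ new RE-samples, and form $\hat f_c$, $F_0$ and $\Phi$.
\STATE Maximize $F_0$ over $|\vec x|\le K$ by Lemma~\ref{lem:known}(ii), and record the result.\label{ln:zero}
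\STATE For each $i\in[d]$ and $q\in[K]$, maximize $\Phi(q\vec e_i,q\vec e_i+\vec y)$ over $y_i=0$, $|\vec y|\le K-q$, by Lemma~\ref{lem:known}(ii). Record $q\vec e_i+\vec y$.\label{ln:anchor}
\STATE For all scales $p,p'$, apply Theorem~\ref{thm:set} to $(A,B)\mapsto\Phi(q_p\vec1_A,q_{p'}\vec1_B)$ with $k_1=r_p$ and $k_2=r_{p'}$. Record $q_p\vec1_A\vee q_{p'}\vec1_B$.\label{ln:scale}
\STATE Let $\vec x$ maximize $\hat f_c$ among this round's candidates.
\STATE If $\hat f_c(\vec x)\ge3T/2^\ell$, return $\vec x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let every $h_u$ be monotone and submodular, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Under the IC-model and the LT-model, with probability at least $1-\delta$, Algorithm~\ref{alg:cam} returns a feasible $\vec x$ with
\[f_c(\vec x)\ge\frac{\OPT}{\min\{16K,\ 2^{17}L^4R(d,K)^{1+\varepsilon}\}}\]
within time $d^{O(1/\varepsilon)}\mathrm{poly}(n,m,K,T/\OPT,\log(1/\delta))$. In particular, for fixed $\varepsilon$ the ratio is $O(\min\{K,d^{1/4+\varepsilon}\})$.
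\end{thm}
\begin{proof}
Write $R=R(d,K)$ and $\lambda=\min\{8K,2^{16}L^4R^{1+\varepsilon}\}$.

Consider one round. The objective in line~\ref{ln:anchor} is nonnegative, monotone and submodular in $\vec y$. The factors in line~\ref{ln:scale}, such as $A\mapsto a_j(q_p\vec1_A)$, are polymatroidal set functions on two copies of $[d]$. So the subroutines apply. All candidates are feasible, those of line~\ref{ln:scale} because $q_pr_p\le K/2$. In that line $\kappa\le\min\{K,d\}$, and therefore $R_0\le R$.

Let $Z$ be the largest value of $F$ on a candidate, and let $\vec x'$ be any feasible strategy. We have $1-1/e>1/2$, and $F(\vec y\vee\vec z)\ge\Phi(\vec y,\vec z)$ for all $\vec y,\vec z$. Hence lines \ref{ln:zero}--\ref{ln:scale} give
\[F_0(\vec x')\le2Z,\quad\Gamma(\vec x')\le2Z,\quad\Lambda\le1536L^2R^{1+\varepsilon}Z.\]
By Lemmas~\ref{lem:F} and~\ref{lem:scale},
\[\hat f_c(\vec x')\le Z\min\{2+2K,\ 14+24576L^4R^{1+\varepsilon}\}\le\lambda Z/2.\]
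Lemma~\ref{lem:F} also gives $\hat f_c(\vec x)\ge Z/2$. Thus
\begin{equation}\label{eq:round}
\hat f_c(\vec x')\le\lambda\hat f_c(\vec x)\quad\text{for all feasible }\vec x'.
\end{equation}

Put $\tau_\ell=T/2^\ell$. There are at most $(d+1)^K$ feasible strategies, and the summands of \eqref{eq:est} lie in $[0,1]$. By Hoeffding's inequality, in round $\ell$ we have $|\hat f_c-f_c|\le\tau_\ell$ on all feasible strategies, except with probability at most $\delta/2^{\ell+1}$. So this holds in every round with probability at least $1-\delta/2$. Assume that it does.

If the algorithm stops in round $\ell$, then $\tau_\ell\le\hat f_c(\vec x)/3$, and so $f_c(\vec x)\ge\frac23\hat f_c(\vec x)$. By \eqref{eq:round},
\[\OPT\le\lambda\hat f_c(\vec x)+\tau_\ell\le\tfrac43\lambda\hat f_c(\vec x)\le2\lambda f_c(\vec x),\]
which is the stated ratio.

Once $\tau_\ell\le\OPT/(4\lambda)$, inequality \eqref{eq:round} gives $\hat f_c(\vec x)\ge(\OPT-\tau_\ell)/\lambda\ge3\tau_\ell$, and the algorithm stops. Every executed round therefore has $2^\ell\le64KT/\OPT$. This bounds $\theta$ and the number of rounds. Dividing the remaining probability $\delta/2$ among the calls to Theorem~\ref{thm:set} gives the time bound.
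\end{proof}

\begin{rem}
If the $h_u$ are DR-submodular, our output can be added as a fourth candidate to the final comparison in Algorithm 7 of \cite{guo}. The winner satisfies \eqref{eq:sand}. It also satisfies the bound of Theorem~\ref{thm:main}, up to the factor $(1-\gamma)/(1+\gamma)$ lost in that comparison.
\end{rem}

\begin{rem}
The quantity $T/\OPT$ enters only through the number of samples, which also grows with it in \cite{guo}. Suppose that each user can be seeded with probability at least $h_0$ using half the budget. Seeding the endpoints of the strongest edge then shows that $T/\OPT\le m/h_0^2$. In particular, discrete activity maximization with $k\ge2$ has a polynomial-time $O(\min\{k,n^{1/4+\varepsilon}\})$-approximation.
\end{rem}

\section{Conclusion}
CAM admits an $O(\min\{K,d^{1/4+\varepsilon}\})$-approximation on every network, with no assumption of diminishing returns. Under the Dense versus Random conjecture, \eqref{eq:R} gives its approximation exponent at every polynomial budget. The algorithmic results are unconditional, and only their optimality rests on a conjecture. This work is theoretical: the constants and the degree of the running time are large, and we report no experiments. It remains open whether a comparable guarantee can be reached at a cost close to that of IMM.

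\end{document}
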